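# From servo lag to runaway giants: the phase margin of virtual nonholonomic constraints for the acrobot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual nonholonomic constraint tying the acrobot's hip angle to its angular momentum can serve as a pump or as a brake. We ask what it does when the hip is driven by a position servo that lags. For the frictionless acrobot with equal links and point masses, and any stable rational servo with delay, we compute the energy gained per revolution at high speed. The arctangent brake of Moran-MacDonald, Maggiore, and Wang has a phase margin of only $\arctan(1/8)\approx7.1^\circ$. With a first-order servo of small time constant $T$, it stops the acrobot below the speed $1/(8T)-O(1)$ and accelerates it without bound above $1/(8T)+O(1)$. A Bode-type integral shows that braking fails at high speed for every strictly proper servo, at all sufficiently small time scales, and for every suitably regular decreasing profile that stays away from the folded posture. A brake centred on the folded posture works from every speed with a sufficiently fast first-order servo.

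## I. Introduction

A gymnast circling a horizontal bar speeds up or slows down by timing the motion of the hips. Moran-MacDonald, Maggiore, and Wang [1] encoded this skill in the virtual nonholonomic constraint (VNHC) $q_a=\bar q_a\arctan(Ip_u)$, where $q_a$ is the hip angle of an acrobot and $p_u$ is its angular momentum about the bar. For small $|I|$, on compact ranges of energy, and under an integral condition in the case of rotations, they proved that the constraint injects energy when $I>0$ and dissipates it when $I<0$. We call these constraints the *pump* and the *brake*.

Their theory assumes that the constraint holds exactly. Their robot instead sends $\arctan(Ip_u)$ to a position servo, so the legs move late. The pump tolerated this, and the brake was tested only in simulation. How late may the legs be? In other words, what is the phase margin of a VNHC?

**Contributions of this article:** We use the acrobot model of [1] and a linear servo whose response does not depend on the load.

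- Theorem 1 expresses the energy gain at high speed through the servo's frequency response. For $\bar q_a=1$, the pump tolerates a phase lag of $172.9^\circ$ and the brake tolerates $7.1^\circ$.
- Theorem 2 covers a general class of monotone constraints and all sufficiently small servo time scales. If the servo is strictly proper or has a delay, no brake in this class that stays away from the folded posture stops every rotation. If the servo has relative degree at least two or has a delay, every pump in the class meets a speed barrier.
- Theorem 3 treats the constraint of [1] for every gain and time scale. With a second-order servo, the pump has only bounded solutions while the brake has unbounded ones. A pure delay creates infinitely many attracting bands of speeds.
- Theorem 4 gives global results for sufficiently fast first-order servos, using an exact energy identity. It locates the brake's critical speed, shows that the pump succeeds from almost every state, and exhibits a folded brake that works from every speed.

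**Related literature:** Arctangent pumping goes back to Spong [2], and VNHCs based on the unactuated momentum to Griffin and Grizzle [3]. Recent work treats the stabilization of nonlinear VNHCs by force inputs [4], pumping and damping with approximate matching [5], and swing-up under torque bounds [6]. Koshkin and Jovanovic [7] design torque controllers for swings. We know of no earlier result on how actuator dynamics change the energy balance of a VNHC.

Several ingredients are classical. Our coordinates are a variant of Olfati-Saber's normal form [8], and the coefficient $-\kappa$ below is Featherstone's velocity gain [9]. The distinction between direct and parametric pumping appears in Case and Swanson [10]. The contour argument is Bode's [11]. Coexistence of many periodic motions is a known effect of delay [12].

**Paper organization:** Section II gives the model and Section III its energy balance. Section IV states the general results, and Section V specializes them to three servos. Section VI contains the proofs, and Section VII concludes.

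**Notation:** We write $a=q_a$ and $p=p_u$, and choose units in which the link mass, the link length, and gravity equal one. The relation $x\sim y$ means $x/y\to1$.

## II. Problem Formulation

The acrobot of [1], with torso angle $q_u$, satisfies
$$p=(3+2\cos a)\dot q_u+(1+\cos a)\dot a,\qquad \dot p=-2\sin q_u-\sin(q_u+a).$$
Let $J(a)=3+2\cos a$ and write $2+e^{ia}=\rho(a)e^{i\phi(a)}$. Then $\rho^2=5+4\cos a$ and $\phi'=(1+2\cos a)/\rho^2$. The angle of the centre of mass is $\psi=q_u+\phi(a)$, and
$$\dot\psi=\frac{p}{J(a)}-\kappa(a)\dot a,\qquad \dot p=-\rho(a)\sin\psi,\qquad \kappa:=\frac{2+\cos a}{J\rho^2}.\tag{1}$$
In particular, $|\dot p|\le3$.

**Definition 1.** A *profile* is a bounded $C^2$ function $f:\mathbb R\to\mathbb R$ such that $f'$ never vanishes and, for some $K$,
$$(1+|p|)\,|f''(p)|\le K|f'(p)|.\tag{2}$$
We set $a_\pm=f(\pm\infty)$.

The profile $\arctan(Ip)$ is the one used in the simulations and experiments of [1].

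**Definition 2.** A *servo* is a transfer function $G(s)=e^{-ds}G_0(s)$, where $d\ge0$ and $G_0$ is real, rational, and proper, with poles in the open left half-plane and $G_0(0)=1$. The relative degree of $G_0$ is denoted by $r$.

We send the command $f(p)$ through $G(Ts)$, where $T>0$ is the servo's time scale. If the measure $\sigma$ is the impulse response of $G$, this means
$$a(t)=\int_{[0,\infty)}f\big(p(t-T\xi)\big)\,d\sigma(\xi).\tag{3}$$
The case $G=1$ is the exact VNHC.

A *solution* of (1), (3) is determined by $\psi(0)$ and a $C^1$ history $p|_{(-\infty,0]}$ with $|\dot p|\le3$. A constant history starts the servo at rest with $a(0)=f(p(0))$. Replacing $\psi$ by $\psi+\int_0^a\kappa$ removes $\dot a$ from (1), and Picard iteration then gives a unique solution for all $t\ge0$.

The equations are preserved by the reflection
$$(\psi,p,a,f)\mapsto\big(-\psi,-p,-a,-f(-\,\cdot\,)\big),$$
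so results for $p>0$ have counterparts for $p<0$. Our goal is to determine when solutions gain or lose energy.

## III. Preliminaries on the Energy Balance

Let $b=J\rho\in[1,15]$ and $\lambda=-b'/b$. We measure energy by
$$E=\tfrac12p^2-b(a)\cos\psi,$$
which is $J(a)$ times the mechanical energy of the acrobot with its hip locked. By (1),
$$\dot E=b(a)\big(\lambda(a)\cos\psi-\kappa(a)\sin\psi\big)\dot a.\tag{4}$$
The term with $\kappa$ is direct pumping, in which the legs move the centre of mass around the bar. The term with $\lambda$ is parametric pumping, in which they shorten the body. We collect the two coefficients in
$$Z(a):=J\rho^2(\kappa+i\lambda)=2+\cos a+4i\sin a\,(4+3\cos a).\tag{5}$$
At large momentum the rotation speed is approximately $\omega(p):=p/J(f(p))$.

## IV. The Effect of Servo Lag

### A. The Phase Margin

Define the *drift function*
$$D(\Omega)=\operatorname{sgn}(f')\operatorname{Re}\big[Z(a_+)G(i\Omega)\big].\tag{6}$$

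**Theorem 1 (energy gained per revolution).** Fix a profile, a servo, and $\bar T>0$. There exist $p_0,C,c>0$ and a function $\varepsilon_1(P)$, tending to zero as $P\to\infty$, with the following property. For every $T\in(0,\bar T]$, every solution, and every $t\ge0$ with $P:=p(t)\ge p_0$,
$$\frac{E(t+2\pi/\omega)-E(t)}{2\pi/\omega}=\frac{|f'(P)|}{2}\big(D(T\omega)+\Delta\big),\tag{7}$$
where $\omega=\omega(P)$ and $|\Delta|\le\varepsilon_1(P)(1+T\omega)^{-r}+Ce^{-ct}$.

*Proof.* See Section VI. ∎

The persistent error rolls off as fast as the servo does, so (7) remains informative far beyond the servo's bandwidth.

For $f=\arctan(Ip)$ we have $Z(\pm\pi/2)=2\pm16i$. Write $G(i\Omega)=|G|e^{-i\varphi}$, $\varphi_0=\arctan(1/8)$, and $\pm=\operatorname{sgn}I$. Then
$$D(\Omega)=2\operatorname{Re}\big[(\pm1+8i)G(i\Omega)\big]=2\sqrt{65}\,|G|\sin(\varphi\pm\varphi_0).\tag{8}$$
The pump reverses at the phase lag $\pi-\varphi_0\approx172.9^\circ$, and the brake reverses at $\varphi_0\approx7.1^\circ$.

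**Remark 1.** For either sign of $I$, the commanded bend is greatest at the bottom of the circle. A late servo shifts this bend into the upswing. The body is then long on the way down and short on the way up, which adds energy. Changing the sign of $I$ reverses only the direct term in (4), whose coefficient is eight times smaller.

### B. A Limitation Imposed by Causality

One might hope to rescue the brake with a lead compensator. The next identity shows that this can only move the trouble to other speeds.

**Proposition 1.** Let $\alpha=\frac2\pi\arg Z(a_+)\in(-1,1)$. If $r>1+\alpha$, then
$$\int_0^\infty\Omega^\alpha D(\Omega)\,d\Omega=0.\tag{9}$$

*Proof.* The function $s^\alpha G(s)$ is analytic in the right half-plane. There it is $O(|s|^\alpha)$ at zero and $O(|s|^{\alpha-r})$ at infinity. Cauchy's theorem gives
$$0=\int_{-\infty}^\infty(i\Omega)^\alpha G(i\Omega)\,d\Omega=2\int_0^\infty\Omega^\alpha\operatorname{Re}\big[e^{i\pi\alpha/2}G(i\Omega)\big]d\Omega,$$
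which is (9) up to a nonzero factor. ∎

**Theorem 2 (speed barriers).** Fix a profile and a servo. In each case below there exist $0<c_1<c_2$ and $T^\star>0$ such that the conclusion holds for every $T\in(0,T^\star]$ and every solution.

(a) Suppose $f$ is decreasing with $a_\pm\in(-\pi,\pi)$, and either $r\ge1$ or $d>0$. Then, for a sign $\varsigma\in\{-1,1\}$ depending only on $f$,
$$\varsigma p(0)\ge c_2/T\ \implies\ \varsigma p(t)>c_1/T\quad\text{for all }t\ge0.$$

(b) Suppose $f$ is increasing, and either $r\ge2$ or $d>0$. Then
$$|p(0)|\le c_1/T\ \implies\ |p(t)|<c_2/T\quad\text{for all }t\ge0.$$

*Proof.* See Section VI. ∎

Theorem 4 will show that the restriction on $a_\pm$ in (a) cannot be dropped, and that $r\ge2$ in (b) cannot be weakened to $r\ge1$.

## V. Results for Three Standard Servos

**Theorem 3 (high-speed behaviour).** Let $f=\arctan(Ip)$, and fix any $I\ne0$ and $T>0$.

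(a) Let $G=1/(s+1)$. For either sign of $I$, every solution with $|p(0)|$ large enough satisfies
$$|p(t)|\sim\left(\frac{120\,t}{|I|T}\right)^{1/5}.$$

(b) Let $G=1/(s^2+2\zeta s+1)$ with $\zeta>0$. If $I>0$, every solution is bounded. If $I<0$, every solution with $|p(0)|$ large enough satisfies
$$|p(t)|\sim\left(\frac{54\,t}{|I|T^2}\right)^{1/6}.$$

(c) Let $G=e^{-s}$ and $\Omega_n=(2n+1)\pi-\operatorname{sgn}(I)\varphi_0$. Every solution is bounded. For each $\eta\in(0,1)$ and all sufficiently large $n$, every solution with $|T\omega(p(0))-\Omega_n|\le\pi-\eta$ satisfies $|T\omega(p(t))-\Omega_n|\le\eta$ for all large $t$.

*Proof.* See Section VI. ∎

For the first-order servo, (3) gives $T\dot a=f(p)-a$. The closed loop is then an ordinary differential equation on $\mathcal X=\mathbb S^1\times\mathbb R\times f(\mathbb R)$. Its two equilibria have $p=0$, $a=f(0)$, and $\psi\in\{0,\pi\}$.

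**Theorem 4 (global behaviour with a first-order servo).** Let $G=1/(s+1)$.

(a) Let $f=\arctan(Ip)$ with $I<0$. There exist $C,T^\star>0$ such that, for $T\le T^\star$ and every solution in the sense of Section II:

- if $|p(0)|\le\frac3{8T}-C$, the solution converges to an equilibrium;
- if $|p(0)|\ge\frac3{8T}+C$, then $|p(t)|>\frac3{8T}$ for all $t\ge0$, and $|p(t)|\to\infty$.

(b) Let $f=\arctan(Ip)$ with $I>0$, and let $T\le3/5$. Then $|p(t)|\to\infty$ for almost every initial state in $\mathcal X$.

(c) Let $f=\pi-\frac18\arctan(Ip)$ with $I>0$, and let $T\le3/5$. Then the solution from every initial state in $\mathcal X$ converges to an equilibrium.

*Proof.* See Section VI. ∎

**Remark 2.** Since $J(\pm\pi/2)=3$, the critical speed in (a) is $1/(8T)+O(1)$. Its leading term does not depend on mass, length, gravity, or $I$. The rotation supervisor of [1] selects the brake whenever the acrobot is too fast. If its target band lies below the threshold in (a), an acrobot started above that threshold in braking mode stays in braking mode and runs away.

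## VI. Proofs of Theorems 1–4

Fix $f$, $G$, and $\bar T$. Unless stated otherwise, constants depend only on these data. Choose $\beta>0$ with $\int e^{3\beta\xi}d|\sigma|(\xi)<\infty$.

Integrating (2) gives
$$|f'(p+x)|\le(1+|x|)^{2K}|f'(p)|.\tag{10}$$
It also shows that $|f'|$ varies by a bounded factor on $[P/2,2P]$. Since $f$ is bounded and monotone, integration over $[P,2P]$ gives $Pf'(P)\to0$, and likewise as $P\to-\infty$. Put
$$\varepsilon(p)=|pf'(p)|+1/|p|,\qquad\gamma(p)=(1+T|p|)^{-r},$$
so that $\varepsilon(p)\to0$ as $|p|\to\infty$. Definition 2 gives
$$|G(i\Omega)|+|G'(i\Omega)|\le C(1+|\Omega|)^{-r}.\tag{11}$$

Let $u=f(p)$ and $w(t)=\int\dot u(t-T\xi)\,d\sigma(\xi)$, using the right derivative at time zero. Then $w=\dot a$ almost everywhere. From (10) and $|\dot p|\le3$,
$$|w|\le C|f'(p)|,\qquad|a-f(p)|\le CT|f'(p)|\qquad(t\ge0).\tag{12}$$

### A. Proof of Theorem 1

The main step is to determine the servo's output with a small relative error.

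**Lemma 1.** Whenever $t\ge0$ and $P=p(t)$ is large enough,
$$w=-f'(P)\rho(a)\operatorname{Im}\big[G(iT\omega(P))e^{i\psi}\big]+O\big(|f'(P)|(\varepsilon\gamma+e^{-\beta t/T})\big),\tag{13}$$
where $\varepsilon=\varepsilon(P)$ and $\gamma=\gamma(P)$.

*Proof. Step 1: the response to a locked rotation.* Let $(\bar\psi,\bar p)(\tau)$ solve (1) with the constant hip angle $\bar a=a(t)$, and agree with $(\psi,p)$ at $\tau=t$. Conservation of $E$ gives $\bar p=P+O(1/P)$. This motion is therefore a rotation, and its mean angular velocity $\bar\omega$ satisfies
$$\dot{\bar\psi}=\bar\omega+O(1/P),\qquad\bar\omega=P/J(\bar a)+O(1/P)=\omega(P)+O(\varepsilon).$$
The last equality uses (12).

Let $\theta=\psi(t)+\bar\omega(\tau-t)$. As functions of $\theta$, both $\bar\psi-\theta$ and $f'(\bar p)/f'(P)-1$ are $2\pi$-periodic with $C^1$ norm $O(P^{-2})$. For the second function this follows from (2). Hence
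$$U:=\frac{d}{d\tau}f(\bar p)=-f'(P)\rho(\bar a)\big(\sin\theta+R(\theta)\big),\qquad\|R\|_{C^1}=O(P^{-2}).$$
Since $U$ is the derivative of a periodic function, $R$ has mean zero. By the Cauchy–Schwarz inequality and Parseval's identity, its Fourier coefficients satisfy $\sum_{k\ne0}|R_k|=O(P^{-2})$.

The servo multiplies the $k$th harmonic by $G(ikT\bar\omega)$, which is $O(\gamma)$ uniformly in $k\ne0$. Using (11) to replace $\bar\omega$ by $\omega(P)$, we obtain
$$\bar w:=\int U(t-T\xi)\,d\sigma(\xi)=-f'(P)\rho(\bar a)\operatorname{Im}\big[G(iT\omega(P))e^{i\psi(t)}\big]+O(|f'(P)|\varepsilon\gamma).\tag{14}$$

*Step 2: comparison with the true past.* Let $X=\min(t,P/6)$ and $V(x)=\int_{t-x}^t|w|$. At time $t-x$, with $0\le x\le X$, we have $p\in[P/2,3P/2]$. By (4), both $a$ and $E$ differ from their values at time $t$ by $O(V(x))$. Subtracting the identities $p^2=2E+2b\cos\psi$ for the two motions, and then using (1), gives
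$$|p-\bar p|\le\frac CP\big(V+|\psi-\bar\psi|\big),\qquad|\dot\psi-\dot{\bar\psi}|\le\frac CP|\psi-\bar\psi|+CPV+C|w|.$$
Gronwall's inequality yields $|\psi-\bar\psi|\le CP(1+x)e^{Cx/P}V(x)$. Since $\dot u=-f'(p)\rho(a)\sin\psi$ and $P|f'(P)|\le\varepsilon$, it follows for large $P$ that
$$|\dot u-U|(t-T\xi)\le C\varepsilon e^{\beta\xi}V(T\xi)\qquad(T\xi\le X).$$

For $T\xi>X$ we use instead the bound $C(1+\xi)^{2K}|f'(P)|$, which follows from (10). These $\xi$ contribute at most $C|f'(P)|e^{-\beta X/T}$ to $|w-\bar w|$. Moreover $e^{-\beta P/(6T)}\le C\varepsilon\gamma$, because $\varepsilon\gamma\ge P^{-1}(1+\bar TP)^{-r}$. Thus
$$|w(t)-\bar w|\le C\varepsilon\int_{[0,t/T]}e^{\beta\xi}V(T\xi)\,d|\sigma|+C|f'(P)|\big(\varepsilon\gamma+e^{-\beta t/T}\big).\tag{15}$$
By reflection, the corresponding estimates hold for large negative $P$.

*Step 3: closing the estimate.* Define
$$\chi(t)=|f'(p(t))|\big(\gamma(p(t))+e^{-\beta t/T}\big).$$
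For a finite $\bar t$, let $S=\sup_{[0,\bar t]}|w|/\chi$, which is finite by (12). From (10) and $|\dot p|\le3$,
$$\chi(t-T\xi)\le C(1+\xi)^{2K+r}e^{\beta\xi}\chi(t).$$
For $T\xi\le t\le\bar t$ we therefore have $V(T\xi)\le CSe^{2\beta\xi}\chi(t)$. The integral in (15) is then at most $CS\chi(t)$.

Consequently, (14) and (15) give $|w|\le(C+C\varepsilon S)\chi$ when $|p|$ is large. Fix $p_0$ so that this holds, with $C\varepsilon\le1/2$, for $|p|\ge p_0$. For $|p|\le p_0$, (12) gives $|w|\le C(1+\bar Tp_0)^r\chi$. Hence $S$ is bounded independently of $\bar t$, $T$, and the solution. Substituting this bound in (15) proves (13). ∎

Now consider the time interval $[t,t+2\pi/\omega]$, where $\omega=\omega(P)$. On it, (1) and (12) give
$$p=P+O(1/P),\qquad a=f(P)+O(|f'(P)|),\qquad\dot\psi=\omega+O(\varepsilon).$$
Insert (13) in (4). By (11) and the boundedness of $\omega'$, we may freeze the coefficients at $(P,f(P))$ and let $\psi$ advance uniformly, with a further error $O(|f'(P)|\varepsilon\gamma)$. The mean over $\psi$ of
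$$-b\rho f'\,(\lambda\cos\psi-\kappa\sin\psi)(\operatorname{Re}G\,\sin\psi+\operatorname{Im}G\,\cos\psi)$$
is
$$\tfrac12b\rho f'\,(\kappa\operatorname{Re}G-\lambda\operatorname{Im}G)=\tfrac12f'(P)\operatorname{Re}\big[Z(f(P))G(iT\omega)\big].$$
Finally, $Z(f(P))\to Z(a_+)$, and $\gamma$ is comparable to $(1+T\omega)^{-r}$. This proves (7) with $c=\beta/\bar T$. ∎

### B. Proof of Theorem 2

**Lemma 2.** For each $\delta>0$ there exists $p_\delta$ with the following property for all $T\le\bar T$. Suppose that $p_1\ge p_\delta$, that $p_2\ge p_1+\delta$, and that $(1+T\omega(p))^rD(T\omega(p))$ is at least $\delta$ (respectively, at most $-\delta$) on $[p_1,p_2]$. Then no solution has $p(t)\in[p_1,p_2]$ for all large $t$, and no solution crosses this interval downward (respectively, upward).

*Proof.* We treat the first case, as the second differs only in signs. Take $p_\delta$ so large that $\varepsilon_1\le\delta/2$ and $2\pi/\omega\le1$ beyond it.

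Suppose $p\in[p_1,p_2]$ during $[t',t'']$. Sum (7) over the consecutive windows defined by $t_0=t'$ and $t_{j+1}=t_j+2\pi/\omega(p(t_j))$. The exponential errors have a uniformly bounded sum. By (4) and (12), the last incomplete window also contributes a bounded amount. Hence
$$E(t'')-E(t')\ge c'\max(t''-t'-1,0)-C',$$
where $c'>0$, and $C'$ depends on neither the interval nor $T$.

Since $|E-p^2/2|\le15$, the solution cannot stay in the interval forever. A downward crossing would lower $E$ by at least $\delta p_1-30$, which is impossible once $\delta p_\delta>C'+30$. ∎

Under the hypotheses of Theorem 2, we claim that $D$ takes both signs on $(0,\infty)$, after a reflection if necessary.

If $d>0$, then $\Omega^rG(i\Omega)=ke^{-id\Omega}+o(1)$ for some complex $k\ne0$, and the claim follows. Suppose $d=0$. In case (a) we have $a_+<a_-$, so $a_+<0$ or $a_->0$. After reflecting if necessary, $a_+\in(-\pi,0)$. Then (5) gives $\alpha<0$, so $r>1+\alpha$. In case (b), $r\ge2>1+\alpha$ in both directions of rotation. Since $D(0)\ne0$, Proposition 1 proves the claim.

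Choose $0<\Omega_1<\Omega_2$ such that, on $[\Omega_1,\Omega_2]$, $D$ is positive in case (a) and negative in case (b). Choose $[c_1,c_2]$ in the interior of $J(a_+)[\Omega_1,\Omega_2]$. As $T\to0$, we have $T\omega(x/T)\to x/J(a_+)$ uniformly for $x\in[c_1,c_2]$. Lemma 2 therefore applies to $[c_1/T,c_2/T]$ for all small $T$. This proves (a). For (b), argue in both directions and take the smaller $c_1$ and the larger $c_2$. ∎

### C. Proof of Theorem 3

Take $\bar T=T$. The profile is odd, so it suffices to consider $p>0$. By (8), the three drift functions are
$$\frac{2(\pm1+8\Omega)}{1+\Omega^2},\qquad\frac{2\big(\pm(1-\Omega^2)+16\zeta\Omega\big)}{(1-\Omega^2)^2+4\zeta^2\Omega^2},\qquad-2\sqrt{65}\sin(\Omega-\Omega_n).$$
In case (b) with $I>0$, and in case (c), Lemma 2 gives arbitrarily high intervals that cannot be crossed upward. All solutions are therefore bounded.

In case (a), and in case (b) with $I<0$, we have $D\sim D_\infty\Omega^{-r}$ with $D_\infty=16$ and $D_\infty=2$, respectively. Apply Lemma 2 with $\delta=1$. If $p(0)$ is large, then $p$ never falls one unit below a value it has attained, and it cannot remain bounded. Thus $p\to\infty$.

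Now $|f'|\sim1/(|I|p^2)$ and $\omega\sim p/3$. Also $p^re^{-ct}\to0$, since $p\le p(0)+3t$. The right side of (7) is therefore asymptotic to $kp^{-2-r}$, where $k=3^rD_\infty/(2|I|T^r)$. Over successive windows, the mean growth rate of $(2E)^{(4+r)/2}$ tends to $(4+r)k$. Summing gives $p^{4+r}\sim(4+r)kt$, which yields both growth laws.

For the rest of (c), put $x=T\omega(p)-\Omega_n$ and note that $\omega'(p)\to1/3$. For large $n$, Lemma 2 applies to the two intervals $\eta/2\le|x|\le\pi-\eta/2$ and to their subintervals of length $\eta/2$. A solution starting with $|x|\le\pi-\eta$ thus never reaches $|x|=\pi-\eta/2$. It must reach $|x|\le\eta/2$, after which it never reaches $|x|=\eta$. ∎

### D. Proof of Theorem 4

Let $\mu=1/b$, $\nu=\kappa/\rho$, and $y=f^{-1}(a)$. On $\mathcal X$ define $W=\Phi(p,a)-\cos\psi$, where
$$\Phi=\frac{\mu(a)p^2}2-\frac{\nu(a)}T\int_y^p\big(f(x)-a\big)dx-\frac12\int_{f(0)}^a\mu'(x)f^{-1}(x)^2dx.$$
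Let $\hat f$ be the mean of $f$ between $y$ and $p$. Differentiation gives
$$\partial_p\Phi=\mu p-\nu\dot a,\qquad\partial_a\Phi=\frac\nu T(p-y)B,$$
where
$$B=1-N(a)(\hat f-a)+\tfrac T2L(a)(p+y),$$
$$L=\frac{\mu'}\nu=\frac{4\sin a\,(4+3\cos a)}{(2+\cos a)J},\qquad N=\frac{\nu'}\nu=\sin a\left(\frac1{(2+\cos a)J}+\frac6{\rho^2}\right).$$
By (1), $\dot\psi\sin\psi+\dot p\,\partial_p\Phi=0$. We obtain the exact identity
$$\dot W=\frac{\nu}{T^2}\big(f(p)-a\big)(p-y)\,B.\tag{16}$$
The product $(f(p)-a)(p-y)$ has the sign of $f'$, and vanishes only when $a=f(p)$.

**Lemma 3.** If $|B|$ is bounded away from zero along a trajectory in $\mathcal X$ for all large $t$, then either the trajectory converges to an equilibrium or $|p|\to\infty$.

*Proof.* By (16), $W$ is eventually monotone. Suppose that $p(t_n)$ is bounded for some $t_n\to\infty$. The value $a(t_n)$ is a weighted average of $a(0)$ and past commands. It gives weight $1-e^{-1/T}$ to $[t_n-1,t_n]$, where $p$ is bounded. Thus $a(t_n)$ stays in a compact subset of $f(\mathbb R)$, and the trajectory has a nonempty limit set in $\mathcal X$.

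This set is positively invariant, and on it $W$ is constant and $B\ne0$. Hence $a=f(p)$ there. Along any orbit in the limit set, $a$ and $p$ are then constant, so $\sin\psi=0$ and $p=0$. Every limit point is therefore one of the two equilibria. The trajectory converges to such a point, since otherwise it would have another limit point on a small sphere around it. ∎

*Part (a).* Take $\bar T=1$. For small $T$, (10) and (12) give $y=p+O(T)$. Since $L(\pm\pi/2)=\pm8/3$ and $I<0$, we have $L(f(p))p=-\frac83|p|+O(1)$. Using (12) and the boundedness of $pf'(p)$, we find
$$B=1-\tfrac83T|p|+O(T)\tag{17}$$
uniformly in $p$. The same estimates hold when $a$ is replaced by any point between $a$ and $f(p)$. Integrating $\partial_a\Phi$ over that segment gives
$$W=\Phi_0(p)+O(1),\qquad\Phi_0(p):=\Phi(p,f(p)).$$
The function $\Phi_0$ is even, and $\Phi_0'(p)=\mu(f(p))p\ge p/15$ for $p\ge0$.

Let $p^\star=3/(8T)$. By (17), there is a constant $C_1>0$ such that $B\ge T$ when $|p|\le p^\star-C_1$, and $B\le-T$ when $|p|\ge p^\star+C_1$. By (16), $W$ is nonincreasing in the first region and nondecreasing in the second.

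Across a unit interval of $|p|$ above $p^\star/2$, the function $\Phi_0$ changes by at least $p^\star/30$. For small $T$ this exceeds $2\sup|W-\Phi_0|$. A solution starting at least one unit inside either region therefore remains in that region. Lemma 3 gives (a) with $C=C_1+1$.

*An estimate for parts (b) and (c).* Set $(x,Q)=(a,\pi/2)$ in (b), and $(x,Q)=(\pi-a,\pi/16)$ in (c). In both cases $|x|<Q$, $y$ has the sign of $x$, and
$$T\dot x=\tfrac{2Q}\pi\arctan(Ip)-x.$$
We claim that
$$xp\ge-3TQ/e\quad\text{for all large }t.\tag{18}$$
While $xp<0$, the quantity $|x|$ decays at least as fast as $e^{-t/T}$. If this lasts for all time, then $xp\to0$ because $|\dot p|\le3$. Otherwise, each later interval on which $xp<0$ begins at a time $t'$ with $p(t')=0$. On that interval, $|xp|\le3Q(t-t')e^{-(t-t')/T}\le3TQ/e$. This proves (18).

*Part (b).* By symmetry, it suffices to bound $B$ when $0\le a<\pi/2$. There $0\le N\le\frac{41}{30}a$ and $0\le L\le\frac83a$. If $p\ge0$, then
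$$B\ge1-\tfrac{41}{30}a\big(\tfrac\pi2-a\big)\ge1-\tfrac{41\pi^2}{480}>0.$$
If $p<0$, then $\hat f\le a$, and (18) gives $B\ge1-2\pi T^2/e>0$. Lemma 3 therefore applies to every trajectory.

The linearizations at the equilibria have characteristic polynomials
$$5Ts^3+5s^2\pm(3T-I)s\pm3,$$
with the upper sign at $\psi=0$. For $I>0$, neither has an imaginary root, and neither is Hurwitz by Routh's criterion. The two stable manifolds thus have measure zero, which proves (b).

*Part (c).* For all $a$ we have $|N|\le7|\sin a|$, and $L$ equals $\sin a$ times a factor in $(0,4]$. Since $\sin a=\sin x$, (18) gives, for large $t$,
$$B\ge1-14Q^2-6T^2Q/e>0.$$
Thus $W$ is eventually nonincreasing, and Lemma 3 applies.

Suppose $|p|\to\infty$. Then $xp>0$ eventually, so $B>0$ on the whole segment from $a$ to $f(p)$. Since $f^{-1}$ is decreasing, the formula for $\partial_a\Phi$ shows that $\Phi(p,\cdot)$ attains its minimum on this segment at $f(p)$. Hence $W\ge\Phi(p,f(p))-1\ge p^2/30-1\to\infty$, a contradiction. ∎

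## VII. Conclusion

Exact enforcement makes the pump and the brake of [1] look symmetric, but servo lag adds parametric pumping to both. Their phase margins are $172.9^\circ$ and $7.1^\circ$. Identity (9) shows that no strictly proper servo keeps the brake's drift negative at all frequencies. For a sufficiently fast first-order servo, moving the brake to the folded posture restores global braking.

Our model omits friction, sampling, and torque saturation, each of which could limit a runaway on hardware. We therefore make no claim about the speed plateau observed in the experiments of [1]. Theorem 2 concerns monotone constraints that depend on the momentum alone. A constraint that also uses the torso angle can choose its own phase, and we leave open whether such a constraint can brake globally near the extended posture for a whole family of servos.

## References

[1] A. Moran-MacDonald, M. Maggiore, and X. Wang, "From gymnastics to virtual nonholonomic constraints: energy injection, dissipation, and regulation for the acrobot," *IEEE Trans. Control Syst. Technol.*, vol. 32, no. 1, pp. 47–60, 2024; arXiv:2410.08653.

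[2] M. W. Spong, "The swing up control problem for the acrobot," *IEEE Control Syst. Mag.*, vol. 15, no. 1, pp. 49–55, 1995.

[3] B. Griffin and J. Grizzle, "Nonholonomic virtual constraints for dynamic walking," in *Proc. IEEE Conf. Decision and Control*, 2015.

[4] E. Stratoglou, A. Anahory Simoes, A. Bloch, and L. Colombo, "Geometric stabilization of virtual nonlinear nonholonomic constraints," arXiv:2502.03902, 2025.

[5] O. M. Brook, A. Wynn, and U. Fasel, "Neural energy pumping-damping: underactuated orbital stabilisation with approximate matching," arXiv:2612.03669, 2026.

[6] A. Sachtler, M. Keppler, F. Loeffl, and A. Albu-Schäffer, "Natural swing-up of an underpowered double pendulum," arXiv:2611.17575, 2026.

[7] S. Koshkin and V. Jovanovic, "Swinging a playground swing: torque controls for inducing sustained oscillations," arXiv:2206.09579, 2022.

[8] R. Olfati-Saber, "Cascade normal forms for underactuated mechanical systems," in *Proc. IEEE Conf. Decision and Control*, 2000, pp. 2162–2167.

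[9] R. Featherstone, "Quantitative measures of a robot's physical ability to balance," *Int. J. Robot. Res.*, vol. 35, no. 14, 2016.

[10] W. B. Case and M. A. Swanson, "The pumping of a swing from the seated position," *Amer. J. Phys.*, vol. 58, pp. 463–467, 1990.

[11] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[12] S. Yanchuk and P. Perlikowski, "Delay and periodicity," *Phys. Rev. E*, vol. 79, 046221, 2009.
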